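# The Exact Price of Unknown Corruption in Multi-User Bandits with Independently Drawn Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LOCUD problem of Wang, Xie, Yu, Li and Lui, a recommender chooses among $K$ independently drawn arms, and some users corrupt their feedback by a total amount $C$. When $C$ is unknown and exceeds $\sqrt T$, their guarantee is linear in $T$. We determine how far it can be improved. Suppose the corrupted users make $n$ visits in expectation, and put $\varepsilon=C/n\le2^{-K}$. Among algorithms whose regret without corruption is $o(C)$, the optimal worst-case regret is
$$(1+o(1))\,n\big[1-\varepsilon-(1-\varepsilon^{1/K})^K\big],$$
once $C$ exceeds $\sqrt T$ by logarithmic factors. For small $\varepsilon$ this is about $KC^{1/K}n^{1-1/K}$. The upper bound is attained, without knowing $C$, by a wrapper that preserves the high-probability guarantee of any base algorithm. If the arms' second-moment matrix has smallest eigenvalue at least $\lambda$, the law becomes linear for $\varepsilon<\lambda^K$, with a slope that must be exponential in $K$. We also give a polynomial-time algorithm with the optimal rate up to logarithmic factors, and an algorithm that is asymptotically within a factor 3 of optimal on every instance at every constant corruption rate.

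## 1 Introduction

A recommender that learns from clicks and ratings rarely knows how much of its feedback is fraudulent. It should learn quickly when there is no fraud and lose as little as possible otherwise.

Wang et al. [1] model this situation by LOCUD, a clustered linear bandit problem with corrupted users. Their algorithm RCLUB-WCU takes the corruption level $C$ as input. For unknown $C$, they tune it to $\sqrt T$ and accept linear regret beyond that level, pointing to an impossibility theorem for linear bandits [2, 3].

That theorem concerns a fixed arm set. There, a learner that believes an arm is bad stops playing it, and the attacker stops paying. In LOCUD, however, the $K$ arms of a round are independent draws from one distribution. Suppose the attacker suppresses a class of items of probability $p$. With probability $p^K$ all offered arms are in this class, and the attacker has to pay. With probability $1-p^K-(1-p)^K$ the round is mixed, and the learner chooses wrongly. We prove that this exchange rate between corruption and regret is exactly optimal.

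An upper bound with the same constant faces three difficulties. First, we must rule out every better attack, including those that promote bad items or distort rewards only slightly. Second, we need a forecaster whose absolute error exceeds the corruption only by lower-order terms. Third, the algorithm must still explore and share data among users when there is no attack.

Our contributions are as follows.

- **An exact law.** We find the optimal regret under unknown corruption, including its leading constant (Theorems 4 and 5, Corollary 6).
- **The value of item regularity.** For small budgets, each unit of corruption costs between $\lambda^{1-K}$ and $4K\lambda^{1-K}$ asymptotically. We identify this cost within a factor 4.
- **Efficiency and instance optimality.** A projected LinUCB attains the rate in polynomial time (Theorem 7). Another algorithm is within a factor 3 of optimal on each instance (Theorem 8).
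- **A limit on detection.** The optimal attack can stay undetected for almost the whole horizon (Corollary 9).

## 2 Related Work

Our work relates to corrupted bandits, clustering of bandits, and robust estimation.

Bogunovic et al. [2] and He et al. [3] study attackers who see the chosen arm. For known $C$, regret $\tilde O(d\sqrt T+dC)$ is achievable [3]. For unknown $C$, both papers show that a budget proportional to the uncorrupted regret can force linear regret. Our lower bounds use their argument of simulating a clean instance. Additive bounds for unknown $C$ are available when the attacker commits before the action [4, 5], and the paper [6] compares the two attackers. The work [7] characterizes which fixed arm sets can be attacked at sublinear cost. Theorem 8 is a quantitative counterpart for random arm sets and linear budgets.

The closest upper bound is the greedy bound $\tilde O((\sqrt{dT}+C)/\lambda_0)$ of [2], which builds on [8]. Here $\lambda_0$ measures the diversity of the *selected* arms. Our assumptions only ensure diversity $\lambda^K$, so such a bound is vacuous for $C\ge\lambda^KT$. For a single user, that is exactly the range of our exact law.

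Clustering of bandits was introduced in [9]. That paper and [1] control the selected arm through a minimum over the $K$ offered arms, and we use this device too. Li et al. [10] observe that the resulting bound in [1] is exponential in $K$, and remove this dependence when there is no corruption. We show that it cannot be removed under unknown corruption.

Our sign tests descend from minimum-distance estimation [11] and the pairwise tests of [12]. Choosing a forecast that neutralizes a mixture of tests is the idea of defensive forecasting [13]. That improper estimators can have better constants is known in density estimation [14].

To our knowledge, neither the rate $C^{1/K}T^{1-1/K}$ nor its constant has appeared before.

## 3 Problem Setup

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. Each of $u$ users has an unknown preference $\theta_i\in\mathbb B$. The preferences take at most $m$ values, separated by at least $\gamma$. We fix any $m\ge2$ and $\gamma\le1/2$; our upper bounds do not use the clusters.

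At round $t\le T$, user $i_t$ arrives and the agent picks $x_t$ among $K\ge2$ arms $x_{t,1},\dots,x_{t,K}$. It observes
$$r_t=x_t^\top\theta_{i_t}+\eta_t+c_t .$$
The noise $\eta_t$ is conditionally centered and 1-sub-Gaussian. The corruption $c_t$ may depend on the past, on $x_t$ and on $\eta_t$. It vanishes unless $i_t$ belongs to an unknown set $\tilde{\mathcal U}$ of $s$ users, and $\sum_t|c_t|\le C$. We write $n=sT/u$. An instance without corruption is *clean*. The regret is
$$R(T)=\mathbb E\sum_t\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_a\,(x_{t,a}-x_t)^\top\theta_{i_t}.$$

**Assumption 1 (Arrivals).** The user $i_t$ is uniform and independent of the past.

**Assumption 2 (Arms).** The arms are drawn independently of each other, of $i_t$ and of the past from an unknown law $\rho$ on $\mathbb B$. It satisfies $\mathbb E_\rho[xx^\top]\succeq\lambda I$, where $0\le\lambda\le1/(2d-2)$.

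**Assumption 3 (Scale).** For every user, $x^\top\theta_i\in[0,1]$ almost surely under $\rho$.

The value $\lambda=0$ imposes no regularity, and $\lambda>1/d$ would be impossible. The paper [1] also has a sub-Gaussian parameter $\sigma$ for squared projections. That condition always holds with $\sigma=1/2$, and we do not restrict it further. Assumption 3 only fixes the constant: without it, rescaling Lemma 1 at most doubles the bounds of Theorem 4(b).

Define
$$\phi(p)=1-p^K-(1-p)^K,\qquad h(\varepsilon)=\phi\big(\min\{\varepsilon^{1/K},\tfrac12\}\big),$$
$$P(n,c)=n\,h(c/n),\qquad \Gamma=\phi(\lambda)/\lambda^K,$$
with $P(0,c)=0$, and $\Gamma=\infty$ if $\lambda=0$.

For $0<p\le1/2$ we have $h'(p^K)=((1-p)/p)^{K-1}-1$, so $h$ is concave and nondecreasing. Hence $P$ is jointly concave and nondecreasing in both arguments. Since $p\le\phi(p)\le Kp$ on $[0,1/2]$,
$$\min\{\varepsilon,\phi(\tfrac12)\}\le h(\varepsilon)\le K\varepsilon^{1/K},\qquad 2\le\lambda^{1-K}\le\Gamma\le K\lambda^{1-K}.\tag{1}$$

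## 4 Algorithms

The algorithm AUDIT follows a base algorithm as long as the history could plausibly come from a successful run. Afterwards it acts greedily on the forecasts of SIGN.

Fix a $1/T$-net $\mathcal N\subset\mathbb B$ with $|\mathcal N|\le(3T)^d$, and put
$$\ell=\log(12uT|\mathcal N|),\quad \nu=\sqrt{2u\ell/T},\quad D=\sqrt{2u\ell T},\quad L=1+2\sqrt{\log(2T)}.$$
We use the convention $\operatorname{sign}(0)=0$.

### 4.1 AUDIT

**Explain each user's history.** Let $g_t(w)=\max_a(x_{t,a}-x_t)^\top w$ be the regret that round $t$ would have under preference $w$. With sums over the rounds $j\le t$ of user $i$, define
$$Q_{i,t}=\min_{w\in\mathcal N}\Big\{\sum_j g_j(w)+\max_{w'\in\mathcal N}\sum_j\operatorname{sign}\big(x_j^\top(w-w')\big)\,(x_j^\top w-r_j)\Big\}.$$
The score is small if some preference both justifies the recommendations and fits the rewards. Both terms are nonnegative, since $w'=w$ is allowed.

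> **Algorithm 1: AUDIT**
>
> **Input:** a base algorithm, an allowance $B\ge0$, and a variant $\kappa\in\{1,2\}$.
>
> 1. Follow the base algorithm. After each round $t$, raise an alarm if $\sum_iQ_{i,t}>B+4D$.
> 2. After the first alarm, start a fresh copy of SIGN for each user. In every later round, play an arm maximizing the current user's forecast $\hat f_t$, and update that copy.

### 4.2 SIGN

**Weight candidates by the evidence in their favor.** SIGN keeps a distribution $q$ on $\mathcal N$, initially uniform. Its median variant has the best constant. Its mean variant produces linear forecasts, which benefit from item regularity.

> **Algorithm 2: SIGN** (one update; $\tilde r_t$ is $r_t$ clipped to $[-L,L]$)
>
> **Median variant ($\kappa=1$).** Let $\hat f_t(x)$ be the smallest median of $x^\top w$ under $w\sim q$. Put $\chi_t(w)=\operatorname{sign}(\hat f_t(x_t)-x_t^\top w)$, except that all ties receive a common value in $[-1,1]$ making $\mathbb E_q\chi_t=0$. Set
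> $$G_t(w)=\chi_t(w)\,(\hat f_t(x_t)-\tilde r_t).$$
>
> **Mean variant ($\kappa=2$).** Let $\hat f_t(x)=x^\top\mathbb E_q w$ and $\chi_t(w)=\mathbb E_{w'\sim q}\operatorname{sign}(x_t^\top(w'-w))$. Set
> $$G_t(w)=\mathbb E_{w'\sim q}\Big[\operatorname{sign}\big(x_t^\top(w'-w)\big)\Big(\tfrac12x_t^\top(w+w')-\tilde r_t\Big)\Big].$$
>
> **Update.** Multiply $q(w)$ by $\exp(\nu G_t(w)/(L+1))$ and normalize.

The tie value exists because each side of a median has mass at most $1/2$.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Regret Analysis of AUDIT

The first lemma limits the harm done by a wrong model that is accurate on the selected arm. Let $X_1,\dots,X_K$ be i.i.d., and let $J$ be any random index, which may depend on them. Write $\operatorname{gap}(f)=\mathbb E[\max_af(X_a)-f(X_J)]$.

**Lemma 1 (Selection inequality).** *Let $f$ take values in $[0,1]$, let $\hat f$ be bounded, and put $e=\mathbb E|f(X_J)-\hat f(X_J)|$. Then*
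$$\operatorname{gap}(f)\le\operatorname{gap}(\hat f)+h\big(\operatorname{gap}(\hat f)+e\big).$$

**Lemma 2.** *If also $f$ and $\hat f$ are linear and Assumption 2 holds with $\lambda>0$, then $\operatorname{gap}(f)\le\operatorname{gap}(\hat f)+(\Gamma+2)e$.*

The next lemma bounds the error of SIGN. Let $T_i$ be the number of visits of user $i$, and let $D_i=\ell/\nu+\nu T_i/2$. Note that $\sum_iD_i=D$.

**Lemma 3.** *However the arms are chosen, with probability at least $1-1/T$ every user $i$ satisfies*
$$\sum_t|\hat f_t(x_t)-x_t^\top\theta_i|\le\kappa\sum_t|c_t|+(2L+7)D_i,$$
*where both sums run over the updates of that user's copy of SIGN.*

**Theorem 4 (Regret upper bound).** *Let $H=B+(2L+17)D=B+O(\sqrt{udT}\log(uT))$.*

*(a) Suppose that on a given instance the base algorithm satisfies $\sum_t\mathrm{reg}_t+C\le B$ with probability at least $1-\delta$. Then with probability at least $1-\delta-1/T$, AUDIT makes exactly the same recommendations.*

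*(b) For every base algorithm and every $C$,*
$$R(T)\le P(n,\kappa C+H)+P(T-n,H)+H+2 .$$
*For $\kappa=2$, also $R(T)\le(\Gamma+2)(2C+H)+2$.*

Part (a) means that a clustering base algorithm keeps whatever it gains by pooling users. The next theorem shows that part (b) is tight.

**Theorem 5 (Regret lower bound).** *Let an algorithm have regret at most $R_0$ on every clean instance. Let $0<\xi<1/5$ and*
$$\max\{\xi^{-4},\ \sqrt d\,R_0/\xi^3\}\le C\le n.$$
*Then on some instance with $s$ corrupted users and budget $C$,*
$$R(T)\ge(1-5\xi)\min\{P(n,C),\ \Gamma C\}.$$
*This holds even if the algorithm knows $\rho$.*

Let $\mathrm{OPT}$ be the infimum of the worst-case regret at budget $C$, over algorithms whose clean regret is at most $R_0$.

**Corollary 6 (Exact price).** *Fix $u,s,d,K$ and let $T\to\infty$, with $\sqrt T\log^2T\le R_0=o(C)$ and $C\le n$. The level $\lambda$ may depend on $T$.*

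1. *If $C\ge\lambda^Kn$, then $\mathrm{OPT}=(1+o(1))\,n\,h(C/n)$.*
2. *If $C<\lambda^Kn$, then $(1-o(1))\,\Gamma C\le\mathrm{OPT}\le(2+o(1))(\Gamma+2)C$.*

*AUDIT attains these upper bounds, with $\kappa=1$ and $\kappa=2$ respectively, without knowing $C$, $s$, $\lambda$ or $\rho$. The variant $\kappa=2$ is within a factor $4+o(1)$ of optimal in both cases.*

**Discussion and Comparison.** Take $\lambda=0$ and $C=T^a$. As base, run one copy of CW-OFUL per user, tuned to $\sqrt T$. It has regret $\tilde O(\sqrt T)$ with high probability when $C\le\sqrt T$ [3], and AUDIT inherits this for $a\le1/2$. For $1/2<a<1$, the optimal exponent is
$$1-\frac{1-a}{K}.$$
So at $C\approx\sqrt T$ the exponent jumps from $1/2$ to $1-1/(2K)$. The jump to $1$ in [1, 3] is the limit $K\to\infty$.

The number of arms matters greatly. For $K=2$ we have $h(\varepsilon)=2\sqrt\varepsilon-2\varepsilon$ on $[0,1/4]$. For $K=5$, a corruption rate of $10^{-5}$ costs about $0.41$ per visit. For $K=20$, the value in the experiments of [1], a rate of $10^{-6}$ costs $1-2^{-19}$ in the worst case. Item regularity does not remove this effect: by (1), even $\lambda=1/(2d-2)$ leaves a slope of at least $(2d-2)^{K-1}$.

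### 5.2 Efficiency and Instance Optimality

AUDIT takes time exponential in $d$. If we give up the exact constant and the pooling of users, a familiar algorithm suffices.

Put $\alpha=\ell+4$ and $\beta=\sqrt\alpha+\sqrt{2\log(uT)+d\log(1+T/(\alpha d))}$. From the current user's past rounds, *projected LinUCB* computes
$$M=\alpha I+\sum_jx_jx_j^\top,\qquad \hat\theta=\arg\min_{w\in\mathbb B}\ \sum_j(x_j^\top w-r_j)^2+\alpha\|w\|^2 .$$
It then plays an arm maximizing $x^\top\hat\theta+\beta\|x\|_{M^{-1}}$.

**Theorem 7.** *Let $A_2=\log(2T)$ and $A_K=3$ for $K\ge3$. For every $C$, projected LinUCB satisfies*
$$R(T)\le\tilde O(d\sqrt{uT})+4KA_K\min\big\{C^{1/K}n^{1-1/K},\ C\lambda^{1-K}\log(eT)\big\}.$$

We next look beyond the worst case. Consider one user with preference $\theta$. In place of Assumptions 2 and 3, let the arm sets be i.i.d. from any law $\mathcal D$ on nonempty finite subsets of $\mathbb B$. Call $w\in\mathbb B$ *tie-free* if $x^\top w$ almost surely has a unique maximizer $x_w$ in the arm set. Define
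$$\operatorname{cost}(w)=\mathbb E|x_w^\top(w-\theta)|,\qquad \operatorname{harm}(w)=\mathbb E\big[\max_x x^\top\theta-x_w^\top\theta\big],$$
$$\omega(\varepsilon)=\sup_{w\text{ tie-free}}\operatorname{harm}(w)\min\{1,\varepsilon/\operatorname{cost}(w)\}.$$

**Theorem 8 (Instance optimality).** *Fix $\mathcal D$, $\theta$ and $\varepsilon>0$, let the noise be i.i.d., and let $C=\varepsilon T$.*

*(a) Every algorithm with regret $o(T)$ on each clean instance with law $\mathcal D$ suffers $R(T)\ge(\omega(\varepsilon)-o(1))T$ under some attack.*

*(b) One algorithm, independent of $\mathcal D$, $\theta$ and $\varepsilon$, has clean regret $\tilde O(d\sqrt T)$ and satisfies $R(T)\le(3\omega(\varepsilon)+o(1))T$ under every attack.*

### 5.3 Limits of Corrupted User Detection

The guarantee for the detector OCCUD in [1] controls false accusations. No detector with such a guarantee can also promise to catch harmful users early.

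**Corollary 9.** *In Theorem 5, let $C\ge\lambda^Kn$. Suppose a detector flags some user on a clean instance with probability at most $\delta$. Under the attack of Theorem 5, it flags some user by round $(1-\xi)T$ with probability at most $\delta+2\xi$. The expected regret by that round is at least $(1-5\xi)P(n,C)$.*

## 6 Conclusion

With $K$ independently drawn arms, unknown corruption has the exact worst-case price $n\,h(C/n)$, and this price is attainable while preserving a base algorithm's clean guarantee. We leave open the exact constant for $C<\lambda^Kn$, the transition where $C$ is comparable to the clean regret, and the effect of a small parameter $\sigma$. We also do not know whether the exact constant is attainable in time polynomial in $d$.

# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.**

*Step 1: binary functions with $\operatorname{gap}(\hat f)=0$.* Call the pair $(f,\hat f)$ the type of an arm. Let $a,b,o$ be the probabilities of the types $(1,0),(0,1),(0,0)$. The selected arm has $\hat f=1$ whenever some arm does. Say that an *error* occurs if $f(X_J)\ne\hat f(X_J)$. There are three disjoint cases.

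- No arm has $\hat f=1$. Regret requires both remaining types to appear, which has probability $(a+o)^K-a^K-o^K$. An error is forced when all arms have type $(1,0)$, which has probability $a^K$.
- Some arm has $\hat f=1$ and none has $f=1$. This has probability $(b+o)^K-o^K$. There is an error and no regret.
- Some arm has $\hat f=1$ and some arm has $f=1$. Regret and error both occur exactly when the selected type is $(0,1)$.

Let $y$ be the probability of an error in the third case. Such an error requires an arm of type $(0,1)$, so
$$0\le y\le\bar y:=1-(1-b)^K-(b+o)^K+o^K .$$
Adding the cases gives
$$\operatorname{gap}(f)\le U(y):=(a+o)^K-a^K-o^K+y,$$
$$e\ge E(y):=a^K+(b+o)^K-o^K+y .$$
We claim that $U(y)\le h(E(y))$. The left side is affine in $y$ and the right side is concave, so it suffices to check the endpoints. At both we use $\phi(a)\le h(a^K)\le h(E(y))$.

The quantity $U(0)$ increases with $o\le1-a$. Hence $U(0)\le\phi(a)$, as required.

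At the other endpoint,
$$U(\bar y)=1-(1-b)^K-a^K+(a+o)^K-(b+o)^K,\qquad E(\bar y)=a^K+1-(1-b)^K.$$
If $a\ge b$, then $U(\bar y)$ is nondecreasing in $o\le1-a-b$, which gives $U(\bar y)\le\phi(a)$. If $a<b$, then it is nonincreasing in $o\ge0$, and (1) gives
$$U(\bar y)\le\phi(b)\le\min\{E(\bar y),\phi(\tfrac12)\}\le h(E(\bar y)).$$
Therefore $\operatorname{gap}(f)\le h(e)$.

*Step 2: arbitrary binary functions.* Let $\delta=\operatorname{gap}(\hat f)$. Changing $J$ on an event of probability $\delta$ makes it maximize $\hat f$. This changes each of $\operatorname{gap}(f)$ and $e$ by at most $\delta$. Step 1 then gives $\operatorname{gap}(f)\le\delta+h(\delta+e)$.

*Step 3: general functions.* Clipping $\hat f$ to $[0,1]$ increases neither $\operatorname{gap}(\hat f)$ nor $e$. After clipping, apply Step 2 to $\mathbf 1\{f>z\}$ and $\mathbf 1\{\hat f>z\}$ for each $z\in[0,1]$. The two gaps and the error integrate over $z$ to $\operatorname{gap}(f)$, $\operatorname{gap}(\hat f)$ and $e$. Jensen's inequality for $h$ completes the proof. ∎

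**Proof of Lemma 2.** Write $f(x)-\hat f(x)=x^\top v$ and assume $v\ne0$. Put $Z_a=|X_a^\top v|/\|v\|\in[0,1]$ and $S(y)=\mathbb P(Z_1>y)$. Then $\mu:=\int_0^1S=\mathbb EZ_1\ge\mathbb EZ_1^2\ge\lambda$. By Jensen's inequality,
$$\mathbb E\max_aZ_a=\int_0^1\big(1-(1-S)^K\big)\le1-(1-\mu)^K,\qquad \mathbb E\min_aZ_a=\int_0^1S^K\ge\mu^K.\tag{2}$$
The ratio $(1-(1-\mu)^K)/\mu^K$ decreases in $\mu$ and equals $\Gamma+1$ at $\mu=\lambda$. So $\mathbb E\max_a|X_a^\top v|\le(\Gamma+1)e$. Finally,
$$\operatorname{gap}(f)\le\operatorname{gap}(\hat f)+\mathbb E\max_a|X_a^\top v|+e.\qquad∎$$

## B Proof of Lemma 3

We first define one event that also serves in Appendix C. Let $w_i^*\in\mathcal N$ be nearest to $\theta_i$. On rounds of user $i$, put
$$e_t(w)=|x_t^\top(w-\theta_i)|,\qquad e_t=|\hat f_t(x_t)-x_t^\top\theta_i|.$$
A bar denotes conditional expectation given the past and $i_t$, before the arms are drawn.

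For each user $i$, consider the sums over that user's rounds of the following increments:

- for each $w\in\mathcal N$: $\ \pm\operatorname{sign}(x_t^\top(w-w_i^*))\,\eta_t$, $\ \bar e_t(w)-e_t(w)$, and $\bar g_t(w)-g_t(w)$;
- on updates of SIGN: $\ \chi_t(w_i^*)\eta_t$ and $\bar e_t-e_t$.

Each increment is conditionally centered and 1-sub-Gaussian, because $e_t(w),g_t(w),e_t\in[0,2]$. If $Y$ is such a sum after $k$ increments, then $\exp(\nu Y-\nu^2k/2)$ is a supermartingale. By Ville's inequality, all partial sums are at most $D_i$ with probability at least $1-e^{-\ell}$.

There are at most $6u|\mathcal N|$ sums. Let $\mathcal E$ be the event that all these bounds hold and that $|\eta_t|\le L-1$ for every $t$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$. Note also that replacing $\theta_i$ by $w_i^*$ changes a sum of means by at most $T_i/T\le D_i$.

Now fix a user and work on $\mathcal E$. In both variants $\mathbb E_qG_t=0$: for the median by the choice of $\chi_t$, and for the mean by antisymmetry in $(w,w')$. Since $|G_t|\le L+1$, Hoeffding's lemma bounds each normalizing constant by $e^{\nu^2/2}$. The final weight of $w_i^*$ is at most 1, so
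$$\sum_tG_t(w_i^*)\le(L+1)\Big(\frac{\log|\mathcal N|}{\nu}+\frac{\nu T_i}{2}\Big)\le(L+1)D_i.\tag{3}$$

Put $\zeta_t=\tilde r_t-x_t^\top w_i^*$. Then $G_t(w_i^*)+\chi_t(w_i^*)\zeta_t$ equals $|\hat f_t(x_t)-x_t^\top w_i^*|$ for the median variant, and $\frac12\mathbb E_{w'\sim q}|x_t^\top(w'-w_i^*)|$ for the mean variant. In both cases,
$$|\hat f_t(x_t)-x_t^\top w_i^*|\le\kappa\big(G_t(w_i^*)+\chi_t(w_i^*)\zeta_t\big).\tag{4}$$

On $\mathcal E$ the uncorrupted reward lies in $[-L,L]$, so $\tilde r_t$ differs from it by at most $|c_t|$. The noise and the net each contribute at most $D_i$, giving
$$\sum_t\chi_t(w_i^*)\zeta_t\le\sum_t|c_t|+2D_i .$$
Sum (4), apply (3), and replace $w_i^*$ by $\theta_i$. The result is $\sum_te_t\le\kappa\sum_t|c_t|+(\kappa(L+3)+1)D_i$. ∎

## C Proof of Theorem 4

**Part (a).** Take $w=w_i^*$ in the definition of $Q_{i,t}$. The first term is at most user $i$'s regret so far plus $2D_i$. On $\mathcal E$, the second is at most that user's corruption so far plus $2D_i$. Therefore
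$$\sum_iQ_{i,t}\le\sum_{j\le t}\mathrm{reg}_j+C+4D.$$
Couple AUDIT with the base algorithm so that they agree until the alarm. If $\mathcal E$ and the base guarantee both hold, there is no alarm.

**Part (b).** Work on $\mathcal E$. Let $\tau+1$ be the round after which the alarm is raised, with $\tau=T$ if there is none. Let $C_i'$ be the corruption of user $i$ through round $\tau$, and $C_i''$ the corruption after round $\tau+1$.

*Before the alarm.* Put $Q_i=Q_{i,\tau}$, so that $\sum_iQ_i\le B+4D$. Let $w_i$ attain the minimum defining $Q_i$. Taking $w'=w_i^*$ shows that the second term of $Q_i$ is at least
$$\sum_t|x_t^\top(w_i-w_i^*)|-C_i'-2D_i\ \ge\ \sum_te_t(w_i)-C_i'-3D_i .$$
The bounds in $\mathcal E$ hold for all $w$ and all times, so they apply to $w_i$ and $\tau$. Over the rounds $t\le\tau$ of user $i$, we obtain
$$\sum_t\bar g_t(w_i)\le Q_i+D_i,\qquad \sum_t\big(\bar g_t(w_i)+\bar e_t(w_i)\big)\le Q_i+C_i'+5D_i.\tag{5}$$
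On these rounds define $\delta_t=\bar g_t(w_i)$ and $z_t=\delta_t+\bar e_t(w_i)$.

*After the alarm.* The forecast is fixed before the arms are drawn, and the choice is greedy for it. Define $\delta_t=0$ and $z_t=\bar e_t$. By Appendix B, over these rounds of user $i$,
$$\sum_tz_t\le\kappa C_i''+(2L+8)D_i.\tag{6}$$

*Combining the stages.* Lemma 1 applies conditionally in each round, to $\hat f_t$ and to each of the finitely many functions $x\mapsto x^\top w$ with $w\in\mathcal N$. Hence
$$\overline{\mathrm{reg}}_t\le\delta_t+h(z_t)\qquad\text{for }t\ne\tau+1.$$
By (5) and (6), $\sum_t\delta_t\le H$ and $\sum_tz_t\le\kappa C+H$. Over the normal users alone, $\sum_tz_t\le H$.

Let $N$ be the number of visits by corrupted users. Concavity of $h$ gives
$$\sum_t\overline{\mathrm{reg}}_t\le1+H+P(N,\kappa C+H)+P(T-N,H).$$
The complement of $\mathcal E$ contributes at most 1 to the expectation. Since $\mathbb EN=n$ and $P$ is concave, the first bound follows.

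For $\kappa=2$ all comparison functions are linear. Lemma 2 then gives $\overline{\mathrm{reg}}_t\le(\Gamma+2)z_t$, which proves the second bound. ∎

## D Proofs of Theorem 5 and Corollaries 6 and 9

**The instances.** Put
$$\Psi=\min\{P(n,C),\Gamma C\},\qquad p=\max\big\{\lambda,\ \min\{\tfrac12,(C/n)^{1/K}\}\big\}.$$
The ratio $h(\varepsilon)/\varepsilon$ is nonincreasing and equals $\Gamma$ at $\lambda^K$. So $\Psi=P(n,C)$ if $C\ge\lambda^Kn$, and $\Psi=\Gamma C$ otherwise. In both cases $\Psi=\min\{n,C/p^K\}\,\phi(p)$. Also $\Psi\ge C/2$, by (1) and $C\le n$.

Let $\rho$ give mass $p$ to the basis vector $\mathbf e_1$, and spread the rest uniformly over $\mathbf e_2,\dots,\mathbf e_d$. With $\Delta=\xi/\sqrt d$, define
$$\theta^-=(0,\Delta,\dots,\Delta),\qquad\theta^+=\theta^-+(1-\xi^2)\mathbf e_1 .$$
The noise is standard Gaussian. Users outside $\tilde{\mathcal U}$ have preference $\theta^-$ in both of the following instances.

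- In the *clean instance*, the users in $\tilde{\mathcal U}$ also have preference $\theta^-$.
- In the *attacked instance*, they have preference $\theta^+$. They subtract $1-\xi^2$ from every reward of $\mathbf e_1$ while the budget allows.

Both instances satisfy all conditions of Section 3.

**The budget lasts.** Let $T'=\lfloor(1-\xi)\min\{T,uC/(sp^K)\}\rfloor$. In the clean run, consider the rounds $t\le T'$ with $i_t\in\tilde{\mathcal U}$. Let $F$ count those offering only $\mathbf e_1$. Let $W$ count the mixed ones, which offer both $\mathbf e_1$ and another vector. Let $V$ count the mixed ones in which $\mathbf e_1$ is played.

The variables $F$ and $W$ are binomial, with
$$\mathbb EF\le(1-\xi)C,\qquad(1-\xi)\Psi-1\le\mathbb EW\le\Psi.$$
Each round counted by $V$ has regret $\Delta$, so $\mathbb EV\le R_0/\Delta\le\xi^2C$. For $\mathcal G=\{F+V\le C\}$, Markov's inequality gives
$$\mathbb P(\mathcal G^c)\le\frac{\mathbb E|F-\mathbb EF|+\mathbb EV}{\xi C}\le\frac{\sqrt C+\xi^2C}{\xi C}\le2\xi .$$
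Run both instances with the same users, arms, noise and internal randomness. On $\mathcal G$ the attacker can pay for every corruption through round $T'$, so the observed histories agree until then.

**The regret.** In the attacked instance, rejecting $\mathbf e_1$ in a mixed round costs $1-\xi^2-\Delta\ge1-\xi$. The regret through round $T'$ is therefore at least
$$(1-\xi)\,\mathbb E[(W-V)\mathbf 1_{\mathcal G}]\ge(1-\xi)\big[(1-2\xi)\mathbb EW-\sqrt\Psi-\xi^2C\big].$$
Since $\Psi\ge C/2\ge\xi^{-4}/2$,
$$1+\sqrt\Psi+\xi^2C\le(2\xi^4+\sqrt2\,\xi^2+2\xi^2)\Psi\le\xi\Psi.$$
The regret is thus at least $(1-\xi)(1-4\xi)\Psi\ge(1-5\xi)\Psi$. This proves Theorem 5. ∎

**Proof of Corollary 6.** For the lower bounds, let $\xi\to0$ slowly in Theorem 5.

For the upper bounds, use one copy of OFUL per user as base. With $u$ and $d$ fixed, its clean regret is at most $B=O(\sqrt T\log T)$ with probability $1-1/T$ [15]. By Theorem 4(a), the clean regret of AUDIT is at most $B+2\le R_0$ for large $T$. Moreover, $H=o(C)$.

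Concavity gives $P(n,\kappa C+H)\le(\kappa+o(1))P(n,C)$. Also,
$$P(T-n,H)\le KH^{1/K}T^{1-1/K},\qquad P(n,C)\ge\tfrac12C^{1/K}n^{1-1/K}\ge C/2.$$
So the remaining terms in the first bound of Theorem 4(b) are $o(P(n,C))$. The second bound equals $(2+o(1))(\Gamma+2)C$, and $2(\Gamma+2)\le4\Gamma$. ∎

**Proof of Corollary 9.** Here $T'=\lfloor(1-\xi)T\rfloor$. The two histories agree through $T'$ with probability at least $1-2\xi$, and the regret computed above is incurred by $T'$. ∎

## E Proof of Theorem 7

Consider the $k$-th visit of user $i$, and let $C_i$ be that user's total corruption. Let $\theta^0$ be the estimate computed from the same arms with the corruptions removed, and put $v=\hat\theta-\theta^0$.

**Confidence.** By Theorem 2 of [15], the unconstrained ridge estimate from uncorrupted rewards stays within $M$-distance $\beta$ of $\theta_i$, at all times and for all users, with probability at least $1-1/T$. The vector $\theta^0$ is its $M$-projection onto $\mathbb B$, so $\|\theta^0-\theta_i\|_M\le\beta$. Comparing the indices of the played arm and an optimal arm gives
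$$\mathrm{reg}_t\le2\beta\|x_t\|_{M^{-1}}+\sum_a|x_{t,a}^\top v|.\tag{7}$$
For each user, $\sum_t\|x_t\|_{M^{-1}}^2\le2d\log(1+T/(\alpha d))$ by Lemma 11 of [15]. So the first terms in (7) sum to $\tilde O(d\sqrt{uT})$.

**Growth of the design.** Put $\mu(z)=\mathbb E\min_a(x_{t,a}^\top z)^2$. Every $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. By Ville's inequality and a union bound, with probability at least $1-1/T$, for all $i$, $k$ and $z\in\mathcal N$, the first $k-1$ visits satisfy
$$\sum_j(x_j^\top z)^2\ge(k-1)\mu(z)/2-\ell.$$
Passing from the net to an arbitrary unit vector loses at most 3. Since $\alpha=\ell+4$, we get $z^\top Mz\ge k\mu(z)/2$ for every unit $z$.

**Size of the bias.** Adding the first-order optimality conditions for $\hat\theta$ and $\theta^0$ gives
$$\|v\|_M^2\le\sum_jc_jx_j^\top v\le C_i\|v\|.$$
Assume $v\neq0$, and put $z=v/\|v\|$ and $\mu=\mu(z)$. Then $\|v\|\le2\min\{1,C_i/(k\mu)\}$. Applying (2) to the squared projections gives $\mu\ge\lambda^K$. Hence
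$$\|v\|\,\mu^{1/K}\le2\min\big\{(C_i/k)^{1/K},\ C_i\lambda^{1-K}/k\big\}.\tag{8}$$

**Effect of the bias.** Independence of the arms gives $y^2\,\mathbb P_\rho(|x^\top z|>y)^K\le\mu$. Therefore
$$\mathbb E_\rho|x^\top z|\le\frac1{KT}+\mu^{1/K}\int_{1/(KT)}^1y^{-2/K}\,dy\le\frac1{KT}+A_K\,\mu^{1/K}.$$
The vector $v$, and the two events used for this round, are determined before the arms are drawn. So the last term of (7) has conditional mean at most $2/T$ plus $KA_K$ times the right side of (8).

Now sum over visits, using $\sum_{k\le T_i}k^{-1/K}\le2T_i^{1-1/K}$ and $\sum_{k\le T}1/k\le\log(eT)$. Hölder's inequality gives $\sum_iC_i^{1/K}T_i^{1-1/K}\le C^{1/K}N^{1-1/K}$, and Jensen's inequality gives $\mathbb EN^{1-1/K}\le n^{1-1/K}$. The failure events contribute $O(1)$. ∎

## F Proof of Theorem 8

**Part (a).** Fix a tie-free $w$ and $\xi\in(0,1)$. Call the difference between the two largest values of $x^\top w$ in an arm set its *margin*, taken to be infinite for a singleton. On the clean instance with preference $w$, the expected number of rounds with $x_t\ne x_w$ is at most
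$$T\,\mathbb P(\text{margin}\le\delta)+o(T)/\delta\qquad\text{for every }\delta>0.$$
Letting $\delta\to0$ shows that this number is $o(T)$.

Let $T'=\lfloor(1-\xi)T\min\{1,\varepsilon/\operatorname{cost}(w)\}\rfloor$. A user with preference $\theta$ imitates $w$ by adding $c_t=x_t^\top(w-\theta)$ while the budget allows. By the law of large numbers, imitation through round $T'$ costs $T'\operatorname{cost}(w)+o(T)$ in probability. This is below $C$ with probability tending to 1. Coupling with the clean run gives regret at least $T'\operatorname{harm}(w)-o(T)$. Now let $\xi\to0$ and take the supremum over $w$.

**Part (b).** Run the mean variant of SIGN on all rounds. Let
$$w_t=(1-1/T)\,\mathbb E_qw+U_t/T,$$
where $U_t$ is uniform in $\mathbb B$. By Fubini's theorem almost every vector is tie-free, so $w_t$ is tie-free almost surely.

Let $x_t^g$ be the greedy arm for $w_t$, and let $x_t^o$ be the arm proposed by OFUL. With probability $\pi=\min\{1/2,1/\log T\}$, play $x_t^o$ and update OFUL. Otherwise play $x_t^g$. By Lemma 3,
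$$\mathbb E\sum_t|x_t^\top(w_t-\theta)|\le2C+\tilde O(\sqrt{dT}).\tag{9}$$

*Without corruption.* Since $x_t^g$ is greedy for $w_t$, its regret exceeds that of $x_t^o$ by at most
$$|(x_t^o)^\top(w_t-\theta)|+|(x_t^g)^\top(w_t-\theta)|.$$
Each proposal is played with conditional probability at least $\pi$. By (9), these terms sum to $\tilde O(\sqrt{dT})/\pi$ in expectation. OFUL has regret $\tilde O(d\sqrt T)$ on its own rounds [15], so all its proposals together have expected regret $\tilde O(d\sqrt T)/\pi$. The clean regret is therefore $\tilde O(d\sqrt T)$.

*With corruption.* The definition of $\omega$ gives $\operatorname{harm}(w)\le\omega(\varepsilon)(1+\operatorname{cost}(w)/\varepsilon)$ for every tie-free $w$. By (9),
$$(1-\pi)\,\mathbb E\sum_t\operatorname{cost}(w_t)\le2\varepsilon T+o(T).$$
Consequently,
$$R(T)\le2\pi T+(1-\pi)\,\mathbb E\sum_t\operatorname{harm}(w_t)\le3\,\omega(\varepsilon)\,T+o(T).\qquad∎$$
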